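# The Average-Case Complexity of Cyclic Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic coordinate descent (CCD) usually outperforms gradient descent, yet on $n$-dimensional quadratics its worst case is $n$ times slower than gradient descent and $n^2$ times slower than randomised coordinate descent. Sun and Ye, who proved these gaps, asked what analysis could explain the discrepancy. We show that it suffices to average over the solution, leaving the matrix and the update order arbitrary. When the initial error is isotropic in the energy norm, the expected relative error after $m$ sweeps is at most $\sqrt{\kappa/m}$, where $\kappa$ is the condition number that governs the randomised method. On every matrix, CCD comes within $\varepsilon$ of the randomised method at an overhead of $O(\varepsilon^{-2})$, whatever the dimension. These rates are attained on common problems: for all stationary kernel regressions of small effective dimension, CCD follows one explicit error curve that depends only on the noise level. For Euclidean-isotropic initial errors, a dimension-free bound fails for some orders but holds after a single random shuffle.

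## 1 INTRODUCTION

Coordinate descent is a standard tool for fitting linear models and kernel machines. Its oldest form, cyclic coordinate descent (CCD), visits the coordinates in a fixed order, and on quadratics it coincides with the Gauss-Seidel and Kaczmarz methods. Its guarantees are much weaker than those of its randomised relatives.

Consider an $n\times n$ Hessian with unit diagonal, largest eigenvalue $\tau\in[1,n]$ and smallest eigenvalue $1/\kappa$. Randomised coordinate descent (RCD) reaches relative error $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ sweeps (Nesterov, 2012), as does the variant that reshuffles before every sweep (Li and Sun, 2026). Gradient descent (GD) needs a factor $\tau$ more. For CCD the known factor is $\min\{n\tau,\tau^2\log^2n\}$, and Sun and Ye (2021) showed that a factor of order $n^2$ is necessary in the worst case.

In their experiments, however, CCD was almost always much faster than GD. Sun and Ye (2021, Section 1.3) therefore asked: "What type of analysis is suitable for explaining the practical performance of C-CD (e.g. why is it usually much faster than GD)?" They noted that their hard instance survives both perturbation and reordering, which rules out smoothed analysis.

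Later work has sharpened the worst-case bounds (e.g. Yu and Diakonikolas, 2026), or has treated particular matrices: structured classes (Gürbüzbalaban et al., 2017), the hard instance itself (Lee and Wright, 2019) and isotropic Gaussian data (De Sa et al., 2026). There is also an average-case theory for gradient methods (e.g. Pedregosa and Scieur, 2020). It relies on the error being a polynomial in the Hessian, which is not true of CCD. We know of no earlier dimension-free guarantee for CCD in terms of $\kappa$ that covers all Hessians.

### 1.1 Contributions

We answer the question with an average-case theory in which the matrix remains arbitrary.

- We prove that, for every matrix and order, the average error of $m$ sweeps of CCD exceeds that of $k$ sweeps of RCD by at most $9\sqrt{k/m}$. It exceeds that of $k$ steps of GD by at most $9\sqrt{k/(\tau m)}$ (Theorem 4).
- We compute the whole average error curve on kernel matrices, for every design, order and step size, up to a term proportional to the effective dimension divided by $n$ (Theorem 7).
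- We determine the average-case complexity for $\varepsilon\gtrsim1/n$. It is $\Theta(\kappa\varepsilon^{-2})$ sweeps with exact minimisation, and $\Theta(\kappa\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ with the best constant step size (Corollary 9).
- For Euclidean-isotropic initial errors, we show that a bad order costs $\Omega(n)$ sweeps, while one random order gives a rate free of $n$, $\tau$ and $\kappa$ (Proposition 10 and Theorem 11).

### 1.2 Structure of the Paper

Section 2 defines the algorithms and the average-case model. Section 3 gives the upper bounds, and Section 4 gives the law for kernel matrices and the matching lower bounds. Section 5 treats isotropic initialisation, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 Coordinate Descent

We minimise $f(x)=\frac12x^\top Ax-b^\top x$ with $A\succ0$, so that $f(x)-f(x^\star)=\frac12\|x-x^\star\|_A^2$. Coordinates are scaled so that
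$$A=I+L+L^\top,$$
with $L$ strictly lower triangular. For $0<\mu<1$, let $\mathcal A_n(\mu)$ be the set of such matrices with $A\succeq\mu I$. Throughout, $A\in\mathcal A_n(\mu)$, $\kappa=1/\mu$ and $\tau=\lambda_{\max}(A)$.

A sweep of CCD with step size $\omega\in(0,2)$ subtracts $\omega\,\partial_if(x)$ from coordinate $i$, for $i=1,\dots,n$ in turn. After $m$ sweeps,
$$x_m-x^\star=M^m(x_0-x^\star),\qquad M=I-\Gamma^{-1}A,\qquad\Gamma=\omega^{-1}I+L.$$
Exact coordinate minimisation is the case $\omega=1$. Changing the order amounts to permuting the rows and columns of $A$. Results for all of $\mathcal A_n(\mu)$ therefore hold for every fixed order.

A sweep of RCD minimises exactly along $n$ independent uniform coordinates. A step of GD is $x\mapsto x-\eta\nabla f(x)$, with standard choice $\eta=1/\tau$. All three cost $O(n^2)$ operations.

### 2.2 Average-Case Error

**Definition 1.** The *average error* after $m\ge1$ sweeps is
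$$\mathcal E_m=\frac{\mathbb E[f(x_m)-f(x^\star)]}{\mathbb E[f(x_0)-f(x^\star)]},\qquad x_0-x^\star\sim\mathcal N(0,A^{-1}).$$
We define $\mathcal E^{\rm RCD}_k$ and $\mathcal E^{\rm GD}_k$ in the same way. We write $\mathcal I_m$ for the ratio for CCD when $x_0-x^\star\sim\mathcal N(0,I)$.

The law $\mathcal N(0,A^{-1})$ is called the *inverse prior*. It gives every direction an equal share of the initial suboptimality, and does not depend on the choice of coordinates. For the Kaczmarz method it corresponds to an isotropic solution. In Gaussian process regression it is, up to scale, the exact law of the dual weights under the model (Hegde et al., 2025).

The error of CCD then has covariance $M^mA^{-1}(M^\top)^m$ (see Cockayne et al., 2021). With $T=A^{1/2}MA^{-1/2}$ this gives
$$\mathcal E_m=\tfrac1n\|T^m\|_F^2,\qquad\mathcal I_m=\tfrac1n\|T^mA^{1/2}\|_F^2.\tag{1}$$
Since $T$ is a contraction, the realised error $\|x_m-x^\star\|_A^2/n$ has variance at most $2\mathcal E_m/n$ under the inverse prior. Thus $\mathcal E_m$ also describes a typical run whenever $\mathcal E_m\gg1/n$.

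### 2.3 Triangular Truncation

The order affects CCD only through the skew-symmetric matrix $S=L-L^\top$. Put $c=2/\omega-1>0$, so that $2\Gamma=cI+S+A$. The following identities are rearrangements of the classical energy identity for Gauss-Seidel (see e.g. Oswald and Zhou, 2017).

**Proposition 2.** Let $B=A^{-1/2}(cI+S)A^{-1/2}$ and $R=\Gamma^{-1}A^{1/2}$. Then
$$T=(B-I)(B+I)^{-1},\qquad I-T^\top T=cR^\top R.$$
The squared singular values of $T$ are $1-4c/\nu_j$, where the $\nu_j$ are the eigenvalues of
$$N=(cI-S)A^{-1}(cI+S)+A+2cI.$$

Worst-case analyses bound the largest singular value of $\Gamma$, which can be of order $n$. We instead count the large singular values. Write $\mathsf n(t;X)$ for the number of singular values of $X$ that exceed $t$.

## 3 DIMENSION-FREE CONVERGENCE

We begin by showing that the singular values of $S$ have at worst Cauchy tails. From now on $\xi$ denotes a standard Cauchy variable.

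**Proposition 3.** For every $t>0$,
$$\mathsf n(t;S)\le2n\,\mathbb P\big((1-\mu)|\xi|>t\big).$$
If $\omega=1$, then also $\mathsf n(t;\Gamma)\le3.3\,n/t$.

This is a finite-dimensional form of the weak-type estimates for triangular truncation that go back to Matsaev (see Gohberg and Krein, 1970). We include a short proof because we need the constants. Its consequence is that CCD cannot be slow in many more directions than its competitors are.

**Theorem 4.** Let $\omega=1$. For every $A$, all $m,k\ge1$ and every GD step size $\eta>0$,
$$\mathcal E_m\le\mathcal E_k^{\rm RCD}+9\sqrt{k/m},\qquad\mathcal E_m\le\mathcal E_k^{\rm GD}+9\sqrt{\eta k/m}.$$

Both inequalities compare the methods on the same matrix. With $\eta=1/\tau$, CCD comes within $\varepsilon$ of $k$ steps of GD after $\lceil81k/(\tau\varepsilon^2)\rceil$ sweeps. At fixed accuracy, CCD therefore gains a factor of order $\tau$ over GD, whereas in the worst case it loses a factor of order $\tau$.

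To state a bound in terms of $\kappa$, let $\ell=c+\mu$ and define
$$\varphi(x)=\Big(1-\frac{4c\mu}{\ell^2+x}\Big)^m\quad(x\ge0),\qquad\Phi_m=\mathbb E\,\varphi\big((1-\mu)^2\xi^2\big).$$
For $\omega=1$, substituting $\xi=\cot\theta$ gives
$$\Phi_m=\frac1\pi\int_0^\pi\Big(1+\frac{4\mu\sin^2\theta}{(1-\mu)^2}\Big)^{-m}\mathrm d\theta\ \sim\ \frac{1-\mu}{2\sqrt{\pi\mu m}}\qquad(m\to\infty).\tag{2}$$

**Theorem 5.** For every $A\in\mathcal A_n(\mu)$, $\omega\in(0,2)$ and $m\ge1$,
$$\mathcal E_m\le2\Phi_m+\frac1{2cm}.$$
If $\omega=1$, then $\mathcal E_m\le\sqrt{\kappa/m}$.

The next section shows that $\Phi_m$ is the true error curve for a large class of matrices.

## 4 A UNIVERSAL LAW FOR KERNEL MATRICES

### 4.1 The Error Curve

Write $A=K+\mu I$ with $K\succeq0$, and define the *effective dimension*
$$d=\operatorname{tr}\big(K(K+\mu I)^{-1}\big).$$
When $d\ll n$, the spectrum of $S$ follows the Cauchy law of Proposition 3 without the factor 2, in the following sense.

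**Proposition 6.** $\big|\operatorname{tr}\varphi(S^\top S)-n\Phi_m\big|\le3d$.

Although $T$ is not normal, this estimate transfers to its powers with a loss that does not grow with $m$.

**Theorem 7.** For every $A\in\mathcal A_n(\mu)$, $\omega\in(0,2)$ and $m\ge1$,
$$|\mathcal E_m-\Phi_m|\le\frac{9d}{n}.$$

**Corollary 8.** Consider zero-mean Gaussian process regression with noise variance $\sigma^2$ and a kernel satisfying $\mathsf k(z,z)=1$. Let $\mathsf K$ be the kernel matrix of any $n$ inputs, in any order, and draw the responses $y$ from the model. Then Gauss-Seidel for $(\mathsf K+\sigma^2I)x=y$, started at zero, satisfies
$$\Big|\mathcal E_m-\frac1\pi\int_0^\pi\frac{\mathrm d\theta}{(1+4\sigma^2(1+\sigma^2)\sin^2\theta)^m}\Big|\le\frac9n\operatorname{tr}\big(\mathsf K(\mathsf K+\sigma^2I)^{-1}\big).$$
For a continuous kernel on a compact domain, the right side tends to zero as $n\to\infty$, uniformly over inputs.

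The limiting curve does not depend on the kernel, the design or the order. It decays like $m^{-1/2}$, while RCD satisfies $\mathcal E_m^{\rm RCD}\le e^{-\mu m}$ (Nesterov, 2012). This agrees with the observation of Shalev-Shwartz and Zhang (2013), made for support vector machines, that dual coordinate ascent is slow with a fixed order even when that order is random.

The hard instance of Sun and Ye is $A=\mu I+(1-\mu)\mathbf 1\mathbf 1^\top$, which is the constant kernel. On average, therefore, every large problem in Corollary 8 behaves like that instance.

### 4.2 Complexity

Let $m^\star(\varepsilon,\omega)$ be the least $m$ such that $\mathcal E_m\le\varepsilon$ for all $A\in\mathcal A_n(\mu)$.

**Corollary 9.** Suppose that $\kappa\ge2$ and $9/n\le\varepsilon\le1/8$. Then, with absolute constants,
$$m^\star(\varepsilon,1)=\Theta\Big(\frac\kappa{\varepsilon^2}\Big),\qquad\min_{0<\omega<2}m^\star(\varepsilon,\omega)=\Theta\Big(\frac{\kappa\sqrt{\log(1/\varepsilon)}}\varepsilon\Big).$$

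The worst-case cost $n^2\kappa$ thus appears only when $\varepsilon$ falls to order $1/n$. The lower bound is attained on the hard instance, where $\tau\asymp n$ and GD needs $O(\tau\kappa\log(1/\varepsilon))$ steps. Hence the square roots in Theorem 4 cannot be replaced by a higher power. The range $\varepsilon\gg\tau^{-1/2}$ in which that theorem favours CCD over GD is also sharp up to a logarithm.

## 5 ISOTROPIC INITIALISATION

Experiments often start from a point with independent entries (e.g. Lee and Wright, 2019), which corresponds to $\mathcal I_m$. This prior places more of the initial error on large eigenvalues, and the order now matters. We take $\omega=1$ in this section. The next example is a regularised version of the equiangular system in Oswald and Zhou (2017).

**Proposition 10.** Let $A_{ij}=\frac12\delta_{ij}+\frac12\cos(\pi(i-j)/n)$. Then $A\in\mathcal A_n(1/2)$, and $\mathcal I_m\ge1/25$ for all $m\le n/16$.

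One shuffle removes this obstruction for every matrix.

**Theorem 11.** Draw a uniformly random order $\pi$, independently of the initial error, and use it in every sweep. Then, for all $m\ge1$,
$$\mathbb E_\pi\,\mathcal I_{m+1}\le80\,\varepsilon_m\log\frac e{\varepsilon_m},\qquad\varepsilon_m=\min\big\{1,\ \sqrt{\kappa/m},\ 5m^{-1/3}\big\}.$$

Since $\mathcal I_m\ge\mu\mathcal E_m$, Theorem 7 shows that for fixed $\kappa$ this rate is optimal up to the logarithm. The last term in the minimum shows that $O(\varepsilon^{-3}\log^3(1/\varepsilon))$ sweeps suffice on every quadratic.

GD has no such guarantee. With $\eta=1/\tau$ its error is $\frac1n\sum_j\lambda_j(1-\lambda_j/\tau)^{2k}$. If the eigenvalues below $D$ carry a share $2\varepsilon$ of the trace, it needs at least $\tau/(4D)$ steps to reach error $\varepsilon$.

For Gram matrices of square data with independent entries of fixed non-zero mean, as tested by Sun and Ye, $\tau$ is of order $n$ and $D$ is constant. Their columns are exchangeable, so Theorem 11 applies to the natural order. At any fixed small $\varepsilon$, CCD is then faster than GD by a factor of order $n$.

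## 6 CONCLUSION

The $n^2$ gap between cyclic and randomised coordinate descent comes from a small number of directions, and Proposition 3 limits that number for every matrix. A random solution has little weight in those directions. This is why, at moderate accuracy, CCD keeps pace with RCD and outperforms GD. At high accuracy the same directions dominate, and on kernel matrices they produce a universal $m^{-1/2}$ tail.

The analysis has two main limitations: (i) it covers only quadratic objectives, and (ii) the condition-free part of Theorem 11 is not known to be tight. On (i), a nonlinear iteration could steer a typical error into the slow directions, so an extension would need a new argument. On (ii), our results place the best exponent between $1/3$ and $1/2$. It would also be of interest to extend Theorem 7 to kernels with a non-constant diagonal.

---

# Supplementary Materials

## A Preliminaries

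We use five standard facts. The first three follow from Bhatia (1997, Chapters II and III).

**(F1)** If $X$ has eigenvalues $z_j$ and singular values $s_j$, then $\sum_j|z_j|^{2m}\le\|X^m\|_F^2\le\sum_js_j^{2m}$.

**(F2)** $\mathsf n(s+t;X+Y)\le\mathsf n(s;X)+\mathsf n(t;Y)$ and $\mathsf n(st;XY)\le\mathsf n(s;X)+\mathsf n(t;Y)$.

**(F3)** Let $0\preceq X\preceq Y$, and let $\phi:[0,\infty)\to[0,1]$ be smooth and non-decreasing. By monotonicity of eigenvalues, $\operatorname{tr}\phi(Y)-\operatorname{tr}\phi(X)\le\|\phi'\|_\infty\operatorname{tr}(Y-X)$. If $Y-X$ has rank one, this difference is also at most 1, by interlacing.

**(F4)** (von Neumann, 1951.) If $\|X\|\le1$ and $p$ is a polynomial, then $\|p(X)\|\le\max_{|\zeta|=1}|p(\zeta)|$.

**(F5)** (Tropp, 2011.) Let $Y_t$ be a finite adapted sequence of bounded symmetric $n\times n$ matrices. Then
$$\mathbb E\operatorname{tr}\exp\Big(\sum_tY_t-\sum_t\log\mathbb E_{t-1}e^{Y_t}\Big)\le n.$$
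In particular, if $\mathbb E_{t-1}e^{Y_t}\preceq I+W_t$, then $\mathbb E\operatorname{tr}\exp\big(\sum_t(Y_t-W_t)\big)\le n$. This uses $\log X\preceq X-I$ and the monotonicity of $\operatorname{tr}\exp$.

**Derivatives of $\varphi$.** Let $q=\ell^2+x$ and $r=4c\mu/q\in(0,1]$, and put $p_i=\mathbb P(\mathrm{Bin}(m,r)=i)$. Differentiation gives $\varphi'=p_1/q$ and $\varphi''=2(p_2-p_1)/q^2$. Moreover, $rp_1=\frac2{m+1}\mathbb P(\mathrm{Bin}(m+1,r)=2)\le2/m$. Hence
$$0\le\varphi'(x)\le\min\Big\{\frac1{\ell^2},\ \frac1x,\ \frac1{2c\mu m}\Big\}.\tag{A.1}$$

Let $h(s)=\varphi(s^2)$. It takes values in $[0,1]$ and increases to 1 with $|s|$. With $u=s^2/(\ell^2+s^2)$ we have
$$h''(s)=\ell^{-2}(1-u)\big[(2-8u)p_1+8up_2\big].$$
On $[0,1]$, both $|(1-u)(2-8u)|$ and $8u(1-u)$ are at most 2, and $p_1+p_2\le1$. Therefore
$$|h'|\le1/\ell,\qquad|h''|\le2/\ell^2,\qquad\int_{\mathbb R}|h'|\le2.\tag{A.2}$$

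**Effective Dimension.** Let $K=\sum_j\gamma_jv_jv_j^\top$ be a spectral decomposition, so that $d=\sum_j\gamma_j/(\gamma_j+\mu)$. Comparing term by term,
$$\sum_j\min\{1,\gamma_j/\mu\}\le2d,\qquad\sum_j\min\{1,2\gamma_j/\mu\}\le3d.\tag{A.3}$$
We also use that
$$K+S=(1-\mu)I+2L\tag{A.4}$$
is triangular, so all of its eigenvalues equal $1-\mu$.

## B Proofs of Theoretical Results

***Proof of Proposition 2.*** We have $T=I-A^{1/2}\Gamma^{-1}A^{1/2}$ and $2\Gamma=A^{1/2}(B+I)A^{1/2}$, so $T=I-2(B+I)^{-1}$. Expanding the first expression gives
$$I-T^\top T=R^\top(\Gamma+\Gamma^\top-A)R=cR^\top R.$$
Finally, $R^\top R$ has the same eigenvalues as $RR^\top$, and $4(RR^\top)^{-1}=4\Gamma^\top A^{-1}\Gamma=N$. ∎

***Proof of Proposition 3.*** The bound is continuous in $\mu$, so we may decrease $\mu$ slightly and assume $K\succ0$. Let $\chi_j(t)$ be the eigenvalues of the Hermitian matrix $K^{-1/2}(tI+\mathrm iS)K^{-1/2}$. By (A.4),
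$$\det K\prod_j(\chi_j(t)+\mathrm i)=\det\big(tI+\mathrm i(K+S)\big)=\big(t+\mathrm i(1-\mu)\big)^n.$$
Taking each argument in $(0,\pi)$, it follows that
$$\sum_j\arg(\chi_j(t)+\mathrm i)=n\arctan\frac{1-\mu}t.$$
Indeed, the two sides agree modulo $2\pi$, are continuous in $t>0$, and tend to zero as $t\to\infty$.

Each negative $\chi_j(t)$ contributes more than $\pi/2$ to the left side. By Sylvester's law of inertia, there are as many of these as there are eigenvalues of $\mathrm iS$ below $-t$. The spectrum of $\mathrm iS$ is symmetric about zero, so that number is $\mathsf n(t;S)/2$. Thus
$$\mathsf n(t;S)\le\frac{4n}\pi\arctan\frac{1-\mu}t,$$
which is the first claim.

If $\omega=1$, then $2\Gamma=(I+A)+S$ and $\operatorname{tr}(I+A)=2n$. By (F2),
$$\mathsf n(t;\Gamma)\le\mathsf n(t;I+A)+\mathsf n(t;S)\le(2+4/\pi)\,n/t\le3.3\,n/t.\qquad∎$$

***Proof of Theorem 4.*** Let $\lambda_j$ be the eigenvalues of $A$, and let $F(\delta)$ be the fraction of them that are below $\delta$.

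**A Fixed Threshold.** Let $\rho_j$ be the eigenvalues of $R^\top R=I-T^\top T$. Since $R^{-1}=A^{-1/2}\Gamma$, (F2) and Proposition 3 give, for all $\rho,\delta>0$,
$$\#\{j:\rho_j<\rho\}=\mathsf n(\rho^{-1/2};A^{-1/2}\Gamma)\le nF(\delta)+3.3\,n\sqrt{\rho/\delta}.$$
Let $E$ be a standard exponential variable, so that $(1-\rho_j)^m\le\mathbb P(\rho_j<E/m)$ and $\mathbb E\sqrt E=\sqrt\pi/2$. By (1) and (F1),
$$\mathcal E_m\le F(\delta)+\frac3{\sqrt{m\delta}}\qquad\text{for every }\delta>0.\tag{B.1}$$

**A Random Threshold.** Fix $\eta>0$ and $p\ge2$, and let $\eta\delta\sim\mathrm{Beta}(1,p)$. Then $\mathbb P(\delta>\lambda)=(1-\eta\lambda)_+^p$. By log-convexity of the gamma function,
$$\mathbb E(\eta\delta)^{-1/2}=p\,\mathrm B(\tfrac12,p)\le\sqrt{\pi(p+\tfrac12)}\le2\sqrt p.$$
Averaging (B.1) over $\delta$ gives
$$\mathcal E_m\le\frac1n\sum_j(1-\eta\lambda_j)_+^p+6\sqrt{\eta p/m}.\tag{B.2}$$

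For GD, $\mathcal E_k^{\rm GD}=\frac1n\sum_j(1-\eta\lambda_j)^{2k}$, and we take $p=2k$. For RCD the updates are independent and each has mean $I-A/n$. Jensen's inequality then gives $\mathcal E_k^{\rm RCD}\ge\frac1n\sum_j(1-\lambda_j/n)^{2nk}$, and we take $\eta=1/n$ and $p=2nk$. Both claims follow from (B.2), since $6\sqrt2<9$. ∎

***Proof of Theorem 5.*** Since $\mu A^{-1}\preceq I$ and $A=K+\mu I$, we have $\mu N\preceq\ell^2I+S^\top S+\mu K$. By (F1) and Proposition 2,
$$n\mathcal E_m\le\operatorname{tr}\varphi(S^\top S+\mu K).\tag{B.3}$$
By (F3), (A.1) and $\operatorname{tr}K\le n$, the right side is at most $\operatorname{tr}\varphi(S^\top S)+n/(2cm)$. Proposition 3 gives
$$\operatorname{tr}\varphi(S^\top S)=nh(0)+\int_0^\infty h'(t)\,\mathsf n(t;S)\,\mathrm dt\le2n\Phi_m,$$
which proves the first claim.

Now let $\omega=1$ and $a=4\mu/(1-\mu)^2$. Bernoulli's inequality in (2) gives
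$$\Phi_m\le\frac1\pi\int_0^\pi\frac{\mathrm d\theta}{1+ma\sin^2\theta}=\frac1{\sqrt{1+ma}}\le\frac{1-\mu}{2\sqrt{\mu m}}.$$
If $\mu m\ge1$, then $1/(2m)\le\mu/\sqrt{\mu m}$, and so $\mathcal E_m\le1/\sqrt{\mu m}$. If $\mu m<1$, the same bound holds because $\mathcal E_m\le1$. ∎

***Proof of Proposition 6.*** We write both quantities as values of one functional, and move between them by rank-one updates.

**Harmonic Extension.** Let $\zeta(z)=(\ell-z)/(\ell+z)$, which maps the right half-plane onto the unit disc. At $z=\mathrm is$ we have $|\zeta|=1$ and $(\ell^2+s^2)^{-1}=(1+\operatorname{Re}\zeta)/(2\ell^2)$. Thus $h$ is a real polynomial in $\operatorname{Re}\zeta$, and there is a function $g(z)$, polynomial in $\zeta(z)$, with $\operatorname{Re}g(\mathrm is)=h(s)$. The Poisson formula gives
$$\operatorname{Re}g(\alpha+\mathrm i\beta)=\mathbb E\,h(\beta+\alpha\xi),\qquad\alpha\ge0.\tag{B.4}$$

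For a real matrix $V$ with $V+V^\top\succeq0$, define $\Psi(V)=\operatorname{Re}\operatorname{tr}g(V)$. Then $\Psi(S)=\operatorname{tr}\varphi(S^\top S)$. By (A.4) and (B.4), $\Psi(S+K)=n\Phi_m$. We claim that, for all such $V$, all unit vectors $v$ and all $\gamma\ge0$,
$$|\Psi(V+\gamma vv^\top)-\Psi(V)|\le\min\{1,2\gamma/\ell\}.\tag{B.5}$$
The proposition then follows by adding the terms $\gamma_jv_jv_j^\top$ one at a time, using $\ell\ge\mu$ and (A.3). To prove (B.5) we may assume, by continuity, that $V+V^\top\succ0$. Put $V_t=V+tvv^\top$.

**The First Bound.** The eigenvalues $z_j(t)$ of $V_t$ have positive real part. Let $\vartheta_t(s)=\sum_j\arg(z_j(t)-\mathrm is)$, with each argument in $(-\pi/2,\pi/2)$. For $z=\alpha+\mathrm i\beta$ with $\alpha>0$ we have $\mathbb P(\beta+\alpha\xi>s)=\frac12+\frac1\pi\arg(z-\mathrm is)$. Since $h(\pm\infty)=1$, (B.4) gives
$$\Psi(V_t)=n+\frac1\pi\int_{\mathbb R}h'(s)\,\vartheta_t(s)\,\mathrm ds.$$
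The difference $\vartheta_t(s)-\vartheta_0(s)$ is continuous in $t$, vanishes at $t=0$, and is an argument of
$$\frac{\det(V_t-\mathrm isI)}{\det(V-\mathrm isI)}=1+t\,v^\top(V-\mathrm isI)^{-1}v.$$
This number has real part at least 1, because $V-\mathrm isI$, and hence its inverse, has positive definite Hermitian part. Therefore $|\vartheta_t-\vartheta_0|<\pi/2$, and (A.2) gives $|\Psi(V_t)-\Psi(V)|\le1$.

**The Second Bound.** We have $\frac{\mathrm d}{\mathrm dt}\operatorname{tr}g(V_t)=v^\top g'(V_t)v$. Since $\zeta'=-(1+\zeta)^2/(2\ell)$, the function $g'$ is also a polynomial in $\zeta$. The matrix $\zeta(V_t)$ is a contraction, so (F4) gives $\|g'(V_t)\|\le\sup_s|g'(\mathrm is)|$.

Now $|g'|$ is the length of the gradient of $\operatorname{Re}g$. At $\mathrm is$ the derivative in $\beta$ is $h'(s)$. By (B.4) and (A.2), the derivative in $\alpha$ has absolute value
$$\Big|\frac1\pi\int_0^\infty\frac{h(s+u)+h(s-u)-2h(s)}{u^2}\,\mathrm du\Big|\le\frac1\pi\int_0^\infty\min\Big\{\frac2{\ell^2},\frac2{u^2}\Big\}\mathrm du=\frac4{\pi\ell}.$$
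Hence $|g'(\mathrm is)|\le\ell^{-1}\sqrt{1+16/\pi^2}<2/\ell$. Integrating over $t\in[0,\gamma]$ completes the proof of (B.5). ∎

***Proof of Theorem 7.*** For the upper bound, start from (B.3) and remove the terms $\mu\gamma_jv_jv_j^\top$ one at a time. By (F3), (A.1), (A.3) and Proposition 6,
$$n\mathcal E_m\le\operatorname{tr}\varphi(S^\top S)+\sum_j\min\{1,\mu\gamma_j/\ell^2\}\le n\Phi_m+5d.$$

For the lower bound, put $C=(\mu A^{-1})^{1/2}$, $\tilde S=CSC$ and $J=c(I-C^2)$. Then
$$\mu B=(cI-J)+\tilde S,\qquad0\preceq J\prec cI,\qquad\operatorname{tr}J=cd.$$
Choose an orthonormal basis of $\mathbb C^n$ in which $\mu B$ is triangular, with diagonal entries $\alpha_j+\mathrm i\beta_j$. In this basis the $\alpha_j$ form the diagonal of $cI-J$, and the $\beta_j$ form the diagonal of the Hermitian matrix $H=-\mathrm i\tilde S$. In particular,
$$0<\alpha_j\le c,\qquad\sum_j(1-\alpha_j/c)=d.$$

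**Real Parts.** By Proposition 2, the eigenvalues of $T$ have squared moduli $1-r(\alpha_j,\beta_j)$, where
$$r(\alpha,\beta)=\frac{4\alpha\mu}{(\alpha+\mu)^2+\beta^2}\in(0,1].$$
Let $t=\alpha/c\in(0,1]$. Since $(\alpha+\mu)^2+\beta^2\ge t^2(\ell^2+\beta^2)$, we have $r(c,\beta)\ge t\,r(\alpha,\beta)$. Convexity then gives
$$h(\beta)=(1-r(c,\beta))^m\le(1-t\,r(\alpha,\beta))^m\le(1-t)+(1-r(\alpha,\beta))^m.$$
Summing over the eigenvalues and using (F1),
$$n\mathcal E_m\ge\sum_jh(\beta_j)-d.\tag{B.6}$$

**Imaginary Parts.** Because $\mu B$ is triangular, $|H_{jk}|=|J_{jk}|$ for $j\ne k$. The spectral measure of $H$ at the $j$th basis vector therefore has mean $\beta_j$ and variance $\sum_{k\ne j}|J_{jk}|^2$. By Taylor's theorem and (A.2),
$$h(H)_{jj}\le h(\beta_j)+\ell^{-2}\sum_{k\ne j}|J_{jk}|^2.$$
We have $H^2=\tilde S^\top\tilde S$ and $\|J\|_F^2\le c^2d\le\ell^2d$. Summing over $j$,
$$\sum_jh(\beta_j)\ge\operatorname{tr}\varphi(\tilde S^\top\tilde S)-d.\tag{B.7}$$

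**Removing the Factors $C$.** For a real square matrix $X$, let $\Lambda(X)=\operatorname{tr}\varphi(XX^\top)=\Lambda(X^\top)$. For a unit vector $v$, put $X_t=X\exp(-tvv^\top/2)$. The matrix $XX^\top-X_tX_t^\top$ is positive semidefinite of rank at most one, so $\Lambda(X)-\Lambda(X_t)\le1$ by (F3). Also, since $x\varphi'(x)\le1$,
$$\frac{\mathrm d}{\mathrm dt}\Lambda(X_t)=-v^\top X_t^\top\varphi'(X_tX_t^\top)X_tv\ge-1.$$
Thus $\Lambda(X)-\Lambda(X_t)\le\min\{1,t\}$.

Now $C=\prod_j\exp(-t_jv_jv_j^\top/2)$ with $t_j=\log(1+\gamma_j/\mu)\le\gamma_j/\mu$. By (A.3), $\Lambda(XC)\ge\Lambda(X)-2d$ for every $X$. Applying this on each side of $S$ gives
$$\operatorname{tr}\varphi(\tilde S^\top\tilde S)\ge\operatorname{tr}\varphi(S^\top S)-4d.\tag{B.8}$$
Combining (B.6)–(B.8) with Proposition 6 yields $n\mathcal E_m\ge n\Phi_m-9d$. ∎

***Proof of Corollary 8.*** Take $A=(\mathsf K+\sigma^2I)/(1+\sigma^2)$ and $\mu=\sigma^2/(1+\sigma^2)$. Since $y\sim\mathcal N(0,\mathsf K+\sigma^2I)$, the solution has covariance proportional to $A^{-1}$. The bound is then Theorem 7 together with (2).

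On a compact domain, the feature vectors of a continuous kernel form a compact set. For any $\delta>0$ they therefore lie within $\delta$ of a subspace of some finite dimension $r_\delta$. The eigenvalues of $\mathsf K$ beyond the largest $r_\delta$ then sum to at most $n\delta^2$. Hence $d/n\le r_\delta/n+\delta^2/\sigma^2$. Let $n\to\infty$ and then $\delta\to0$. ∎

***Proof of Corollary 9.*** Write $\lambda=\log(1/\varepsilon)$.

**Upper Bounds.** The case $\omega=1$ is Theorem 5. For general $c\ge1$ we have
$$\frac{4c\mu}{\ell^2+(1-\mu)^2\xi^2}\ge\min\Big\{\frac\mu{2c},\frac{2c\mu}{\xi^2}\Big\}.$$
The density of $1/\xi$ is at most $1/\pi$, so
$$\Phi_m\le e^{-m\mu/(2c)}+(2\pi cm\mu)^{-1/2}.$$
Take $c=1/(\varepsilon\sqrt\lambda)\ge1$ and $m=\lceil4\kappa\sqrt\lambda/\varepsilon\rceil$. Then $\Phi_m\le\varepsilon^2+\varepsilon/5$ and $1/(2cm)\le\varepsilon^2/8$. Theorem 5 gives $\mathcal E_m\le\varepsilon$.

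**Lower Bounds.** The matrix $\mu I+(1-\mu)\mathbf 1\mathbf 1^\top$ has $d\le1$. If $\mathcal E_m\le\varepsilon$ for this matrix, Theorem 7 gives $\Phi_m\le2\varepsilon$.

Since $\mu\le1/2$, Bernoulli's inequality shows that $h((1-\mu)\xi)\ge1/2$ whenever $\xi^2\ge32cm\mu$. Hence
$$2\varepsilon\ge\Phi_m\ge\frac1\pi\arctan\big((32cm\mu)^{-1/2}\big).$$
As $\tan(2\pi\varepsilon)\le8\varepsilon$ for $\varepsilon\le1/8$, we obtain
$$cm\mu\ge\frac1{2048\,\varepsilon^2}.\tag{B.9}$$
This proves both lower bounds for $c\le1$.

For $c\ge1$ we also have $\Phi_m\ge h(0)=\big(\frac{c-\mu}{c+\mu}\big)^{2m}\ge e^{-5m\mu/c}$. Thus $m\mu/c\ge\frac15\log\frac1{2\varepsilon}\ge\lambda/10$. Multiplying by (B.9) gives $(m\mu)^2=\Omega(\lambda/\varepsilon^2)$. ∎

***Proof of Proposition 10.*** The cosine matrix is a Gram matrix of unit vectors in the plane, so $A\in\mathcal A_n(1/2)$. Every row of $S$ sums to $\frac12\sum_{k=1}^{n-1}\cos(\pi k/n)=0$, so $S\mathbf 1=0$. The vector $w=A^{1/2}\mathbf 1$ satisfies
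$$\|w\|^2\ge\frac12\Big|\sum_{j=1}^ne^{\mathrm i\pi j/n}\Big|^2=\frac1{2\sin^2(\pi/(2n))}\ge\frac{2n^2}{\pi^2}.$$

Let $W=A^{1/2}\Gamma^{-1}$. Then $(I+T)w=W(2\Gamma-A)\mathbf 1=W\mathbf 1$, and so
$$w-(-T)^mw=\sum_{k<m}(-T)^kW\mathbf 1.$$
As in Proposition 2, $WW^\top=I-TT^\top$. By telescoping, the block row $[W,-TW,\dots,(-T)^{m-1}W]$ is a contraction, so the sum has norm at most $\sqrt{mn}$. For $m\le n/16$, (1) now gives
$$\mathcal I_m\ge\frac{\|T^mw\|^2}{n^2}\ge\Big(\frac{\sqrt2}\pi-\frac14\Big)^2>\frac1{25}.\qquad∎$$

***Proof of Theorem 11.*** Write $\varepsilon=\varepsilon_m$, $\psi=\varepsilon\log(e/\varepsilon)$ and $G=A(I+A)^{-1}$. The vectors $u_i=A^{1/2}e_i$ have unit length, and $\sum_iu_iu_i^\top=A$. For $0\le t\le n$ define
$$Q_t=(I-u_{\pi(t)}u_{\pi(t)}^\top)\cdots(I-u_{\pi(1)}u_{\pi(1)}^\top),\qquad A_{>t}=\sum_{s>t}u_{\pi(s)}u_{\pi(s)}^\top.$$
The sweep in order $\pi$ is $T=Q_n$.

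**Two Bounds for Every Order.** The first is
$$I-T^\top T\preceq5G.\tag{B.10}$$
Indeed, $\Gamma+\Gamma^\top\succeq I$ implies $\|\Gamma^{-1}\|\le2$, so $R^\top R\preceq4A$. Also $R^\top R\preceq I$. Inverting these and averaging with weights $4/5$ and $1/5$ gives $(R^\top R)^{-1}\succeq(A^{-1}+I)/5=G^{-1}/5$.

The second is
$$\|G^{1/2}T^m\|_F^2\le n\varepsilon.\tag{B.11}$$
The bounds $n$ and $n\sqrt{\kappa/m}$ follow from $G\preceq I$ and Theorem 5. For the remaining bound, write $G^{1/2}=XR$ with $X=(I+A)^{-1/2}\Gamma$. By Proposition 3, for any $\theta>0$ there is an orthogonal projection $P$ of rank at most $3.3\,n/\theta$ with $\|(I-P)X\|\le\theta$. Since $G^{1/2}T^m$ is a contraction,
$$\|G^{1/2}T^m\|_F^2\le3.3\,n/\theta+\theta^2\|RT^m\|_F^2.$$
The numbers $\|RT^k\|_F^2$ are non-increasing in $k$, and by Proposition 2 they sum to at most $n$. Thus $\|RT^m\|_F^2\le n/m$. Taking $\theta=m^{1/3}$ proves (B.11).

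**Averaging Over a Sweep.** Put $\Sigma_t=Q_tT^m(Q_tT^m)^\top$ and $\Pi_t=G^{1/2}\Sigma_tG^{1/2}$. Write $T=Q'Q_t$, where $Q'$ is the product of the last $n-t$ projections. Then $T_t=Q_tQ'$ is the sweep for a cyclic shift of $\pi$, and
$$T_t^mQ_t=Q_tT^m,\qquad T_t^{m+1}=Q_tT^mQ'.$$
The first identity and (B.11) give $0\preceq\Pi_t\preceq I$ and $\operatorname{tr}\Pi_t\le n\varepsilon$.

Reversing or shifting a uniform order leaves it uniform, so $T^\top$ and $T_t$ have the same law as $T$. By (1) and the second identity, for every $t$,
$$n\,\mathbb E\,\mathcal I_{m+1}=\mathbb E\|A^{1/2}T_t^{m+1}\|_F^2\le\mathbb E\operatorname{tr}(A\Sigma_t).\tag{B.12}$$

**A Trace Inequality.** Let $Z$ be a random symmetric matrix with $\mathbb E\operatorname{tr}e^Z\le en$. It may depend on $\pi$ in any way. The scalar inequality $z\le\log(1/\varepsilon)+\varepsilon e^{z-1}$ and the bounds on $\Pi_t$ give
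$$\mathbb E\operatorname{tr}(Z\Pi_t)\le n\varepsilon\log(1/\varepsilon)+n\varepsilon=n\psi.\tag{B.13}$$

**Unvisited Coordinates.** For $1\le t\le n$ let
$$X_t=\tfrac15\,G^{-1/2}Q_{t-1}^\top u_{\pi(t)}u_{\pi(t)}^\top Q_{t-1}G^{-1/2}\succeq0.$$
By telescoping and (B.10), $\sum_tX_t=\frac15G^{-1/2}(I-T^\top T)G^{-1/2}\preceq I$. In particular, $e^{-X_t}\preceq I-X_t/2$.

Let $Z=\frac12\sum_t\mathbb E_{t-1}X_t$, where $\mathbb E_{t-1}$ conditions on $\pi(1),\dots,\pi(t-1)$. By (F5), $\mathbb E\operatorname{tr}\exp(Z-\sum_tX_t)\le n$, so $\mathbb E\operatorname{tr}e^Z\le en$. Since $\mathbb E_t[u_{\pi(t+1)}u_{\pi(t+1)}^\top]=A_{>t}/(n-t)$, (B.13) gives
$$\frac1{10n}\sum_{t=0}^{n-1}\mathbb E\operatorname{tr}(A_{>t}\Sigma_t)\le\mathbb E\operatorname{tr}(Z\Pi_0)\le n\psi.\tag{B.14}$$

**Visited Coordinates.** Fix $t\le n/2$. We have $u_i^\top G^{-1}u_i=2$, so $U_i=\frac12G^{-1/2}u_iu_i^\top G^{-1/2}$ is a rank-one projection. For $1\le s\le t$ put
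$$Y_s=\tfrac1{10}\big(U_{\pi(s)}-2U_{\pi(t+s)}\big).$$
Conditionally on the unordered pairs $\{\pi(s),\pi(t+s)\}$, the $Y_s$ are independent. If the $s$th pair is $\{i,j\}$, then conditionally
$$\mathbb EY_s=-\tfrac1{20}(U_i+U_j),\qquad\mathbb EY_s^2\preceq\tfrac1{20}(U_i+U_j).$$
The second bound uses $(U-V)^2\preceq2U^2+2V^2$. As $\|Y_s\|\le1$, we get $\mathbb Ee^{Y_s}\preceq I+\mathbb EY_s+\mathbb EY_s^2\preceq I$.

By (F5), $Z_t=\sum_{s\le t}Y_s$ therefore satisfies $\mathbb E\operatorname{tr}e^{Z_t}\le n$. Moreover, $Z_t\succeq\frac1{20}G^{-1/2}(A-3A_{>t})G^{-1/2}$. Hence (B.13) gives
$$\mathbb E\operatorname{tr}(A\Sigma_t)\le3\,\mathbb E\operatorname{tr}(A_{>t}\Sigma_t)+20n\psi.$$

Average this over $t=0,\dots,\lfloor n/2\rfloor$, a set of at least $n/2$ values. With (B.12) and (B.14), we obtain $\mathbb E\,\mathcal I_{m+1}\le60\psi+20\psi=80\psi$. ∎
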